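# The distribution of the discounted LQG cost generically determines the system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean and variance of the discounted Linear Quadratic Gaussian (LQG) cost can be computed from the system matrices. This paper treats the whole distribution of the cost and shows that the computation can almost always be reversed. We consider continuous-time systems with an infinite horizon, a known discount exponent and a deterministic initial state. For almost every such system, with any number of states, noise channels and cost outputs, the distribution of the cost determines the system among all systems of at most the same order. The only ambiguities are a change of coordinates and a change of weight matrix that leaves every realization of the cost unchanged. For positive definite noise intensity and weight we give an explicit sufficient test, under which uniqueness holds among positive definite systems of every order. Every controllable plant with positive definite noise intensity and weights passes this test for almost every state feedback gain. For systems of bounded order, finitely many cumulants carry all the information. Examples show that exceptional systems exist.

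## 1 Introduction

The cost $J$ of an LQG system is a random variable. Bijl, van Wingerden, Schön and Verhaegen [1] expressed its mean $\mathbb E[J]$ and variance $\mathbb V[J]$ through Lyapunov equations, and noted that learning and risk analysis call for its full distribution. Their expressions have a notable consequence. For a first-order system started at zero, with pole $A$, noise intensity $V>0$, weight $Q>0$ and discount exponent $\alpha$, they can be inverted:
$$A=2\alpha\left(\frac{\mathbb E[J]^2}{\mathbb V[J]}-1\right),\qquad VQ=4\alpha(A+\alpha)\,\mathbb E[J].$$
So two moments reveal this system up to a scaling of its state.

A system of order $n$ has about $n^2$ parameters, yet each run still produces only one number. We prove that the distribution of this number nevertheless determines almost every system with a deterministic initial state, among systems of at most the same order and up to changes that do not affect the cost. In particular, no lower-order model has the same cost distribution. To our knowledge, this is the first result of this kind.

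Earlier work goes from the system to the distribution. Exponential moments of quadratic costs satisfy Riccati equations [2], and their cumulants satisfy Lyapunov-type equations [3]. Scalar weighted costs lead to Bessel functions [4]. In discrete time, the random return of the discounted regulator is described in [5], and its variance was recently found in [6]. Our Theorems 1 and 2 adapt these classical methods and serve as preparation.

Two lines of work come closer to the converse question. Distributional model equivalence [7] compares models through their return distributions over states and policies. Cost-driven model learning [8] combines costs with observation histories. Here there is one controller, one initial state and no observation besides the total cost. Mathematically this is an inverse spectral problem, in the spirit of [9] and of the generic uniqueness theorem for graphs in [10]. We solve it with differential Galois theory. The comparison of two equations through their joint Galois group is due to Kolchin [11] and was developed in [12, 13]. We add positivity arguments that turn the resulting transformation into a constant change of state coordinates.

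Section 2 states the problem and Section 3 solves it, with supporting results deferred to the appendices. Section 4 treats feedback loops, Section 5 gives examples and counterexamples, and Section 6 concludes.

## 2 Problem formulation

Fix a discount exponent $\alpha<0$. We study
$$dx(t)=Ax(t)\,dt+dw(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $w$ is a Brownian motion with intensity $V\succeq0$ and $x_0$ is deterministic. The cost is
$$J=\int_0^\infty e^{2\alpha t}x^\top(t)Qx(t)\,dt,\qquad Q\succeq0. \tag{2}$$
As in [1], we write $A_{k\alpha}=A+k\alpha I$ and assume that $A_\alpha$ is stable. We call $(A,V,Q,x_0)$ a *system* of order $n$. It is *definite* if $V\succ0$ and $Q\succ0$.

A second system, with the same $\alpha$, is marked by tildes. The two are *equivalent* if they have the same order and there are a real invertible $S$ and a real symmetric $N$ with
$$\begin{gathered}\tilde A=SAS^{-1},\qquad \tilde V=SVS^\top,\qquad \tilde x_0=Sx_0,\\ S^\top\tilde QS=Q+A_\alpha^\top N+NA_\alpha,\qquad NV=0,\qquad x_0^\top Nx_0=0.\end{gathered} \tag{3}$$
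If $V\succ0$, then $N=0$ and (3) is just a change of coordinates.

Equivalent systems have the same cost distribution. Indeed, couple them by $\tilde x=Sx$. Since $NV=0$, Itô's formula gives
$$\tilde J-J=\int_0^\infty d\big(e^{2\alpha t}x^\top Nx\big)=-x_0^\top Nx_0=0.$$
Our question is whether the converse holds.

## 3 Distribution of the cost and recovery of the system

Table 1 lists the main results. The term *rich* is defined below.

*Table 1. The results of this section and their requirements.*

| Result | Theorem | Requirements |
|---|---|---|
| Transform and cumulants of $J$ | 1 | None |
| Series for the transform | 2 | No eigenvalue difference of $A$ in $2\alpha\mathbb Z\setminus\{0\}$ |
| Equal distributions imply equivalence | 3 | First system rich, $\tilde n\le n$ |
| Equal distributions imply equivalence | 4 | First system rich, both definite |
| Finitely many cumulants suffice | 5 | Bounded order |
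| Almost every system is rich | 6 | Nonzero numbers of noise channels and cost outputs |
| Explicit test for richness | 7 | Definite system |

### 3.1 Notation and terminology

Rescaling time divides $A$, $V$ and $Q$ by $-2\alpha$ and leaves $J$ unchanged. The theorems of the main text are stated for general $\alpha$, but **all proofs and the appendices use $2\alpha=-1$**.

Let $\vartheta=z\,d/dz$. To the triple $(A,V,Q)$ we attach the Hamiltonian equation
$$-2\alpha\,\vartheta\psi=H(z)\psi,\qquad H(z)=\begin{bmatrix}-A&-V\\ zQ&A^\top\end{bmatrix}. \tag{4}$$
Let $\Psi(z)$ be its fundamental matrix on $\mathbb C\setminus(-\infty,0]$, with $\Psi(1)=I$. This matrix is real for $z>0$. It takes values in the complex symplectic group
$$\mathrm{Sp}(2n)=\{g: g^\top\Omega g=\Omega\},\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

We call the triple, and any system built on it, *rich* if every polynomial that vanishes on the curve $(z,\Psi(z))$ vanishes on all of $\mathbb C\times\mathrm{Sp}(2n)$. Equivalently, the differential Galois group of (4) is $\mathrm{Sp}(2n)$. This definition makes sense for any $A$ and any symmetric $V$ and $Q$, and it does not depend on the state coordinates. The facts (G1)–(G5) that we use about Galois groups are stated in Appendix A.

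For a rich system, $(A,V)$ is controllable. Indeed, the vectors $(0,\eta)$ with $\eta$ orthogonal to the controllable subspace form a proper subspace that is invariant under every $H(z)$. It is then invariant under every $\Psi(z)$, hence under $\mathrm{Sp}(2n)$, and so it is zero.

A *frame* is a $2n\times n$ matrix $L$ of rank $n$ with $L^\top\Omega L=0$. The group $\mathrm{Sp}(2n)$ acts transitively on the column spaces of frames. For two frames we put $\langle L,L'\rangle=\det[\,L\ \ L'\,]$. We write $E=\begin{bmatrix}0\\I\end{bmatrix}$, so that $\langle L,E\rangle$ is the determinant of the upper block of $L$.

### 3.2 The cost distribution

**Theorem 1.** *Consider system (1). There are an entire function $D$ and a symmetric meromorphic matrix $\Pi$, both independent of $x_0$, such that*
$$\mathbb E\big[e^{zJ/2}\big]=D(z)^{-1/2}\exp\big(\tfrac12x_0^\top\Pi(z)x_0\big) \tag{5}$$
*for $\operatorname{Re}z\le0$ and for $z$ near zero. They satisfy $D(0)=1$, $\Pi(0)=0$, $\Pi(z)\preceq0$ for $z\le0$, and*
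$$-2\alpha\,\vartheta\Pi=A^\top\Pi+\Pi A+\Pi V\Pi+zQ,\qquad 2\alpha\,\frac{\vartheta D}{D}=\operatorname{tr}(V\Pi). \tag{6}$$
*The Taylor coefficients of $\Pi$ solve*
$$A_\alpha^\top\Pi_1+\Pi_1A_\alpha+Q=0,\qquad A_{k\alpha}^\top\Pi_k+\Pi_kA_{k\alpha}+\sum_{j=1}^{k-1}\Pi_jV\Pi_{k-j}=0\quad(k\ge2), \tag{7}$$
*and the $k$th cumulant of $J$ is*
$$\kappa_k=2^{k-1}k!\left(x_0^\top\Pi_kx_0-\frac{\operatorname{tr}(V\Pi_k)}{2k\alpha}\right). \tag{8}$$
*The distribution of $J$ determines each of the functions $D$ and $x_0^\top\Pi x_0$.*

**Proof.** In $L^2([0,\infty),\mathbb R^n)$, write the signal $e^{\alpha t}Q^{1/2}x(t)$ as $\mathcal Ox_0+\xi$. Here $\mathcal O$ is linear and $\xi$ is a centered Gaussian element. Its covariance $\mathcal K$ is of trace class, because $\alpha<0$ and $A_\alpha$ is stable. Since $J=\|\mathcal Ox_0+\xi\|^2$, diagonalizing $\mathcal K$ gives (5) with
$$D(z)=\det(I-z\mathcal K),\qquad \Pi(z)=z\,\mathcal O^*(I-z\mathcal K)^{-1}\mathcal O.$$
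The analytic properties and the sign of $\Pi$ follow from these formulas.

Denote the right side of (5) by $\varphi(z,x_0)$. For $z<0$, the Markov property shows that
$$\exp\Big(\frac z2\int_0^te^{-s}x^\top Qx\,ds\Big)\,\varphi\big(ze^{-t},x(t)\big)$$
is a martingale. Its drift at $t=0$ vanishes for every initial state, so
$$\vartheta\varphi=(Ax)^\top\nabla\varphi+\tfrac12\operatorname{tr}(V\nabla^2\varphi)+\tfrac z2x^\top Qx\,\varphi.$$
Divide by $\varphi$ and compare the quadratic and constant terms in $x$. This gives (6), and expanding in powers of $z$ gives (7) and (8).

Finally, the distribution determines the logarithmic derivative of (5), and hence the meromorphic function $D'/D-(x_0^\top\Pi x_0)'$. A derivative has no residues, so the residues of this function give the zeros of $D$ with their multiplicities. These determine $D(z)=\prod_j(1-z\mu_j)$, where the $\mu_j$ are the eigenvalues of $\mathcal K$. Then (5) determines $x_0^\top\Pi x_0$. ∎

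For $k=1,2$, formula (8) gives the infinite-time mean and variance of [1] for a deterministic initial state. The Taylor series of $\Pi$ need only converge near zero. The following series converge everywhere.

**Theorem 2.** *Consider system (1). Assume that no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\alpha$. Put $X_0=I$, $Y_0=0$ and, for $k\ge1$, solve*
$$A_{k\alpha}^\top Y_k+Y_kA_{k\alpha}+QX_{k-1}=0,\qquad A_{-2k\alpha}X_k-X_kA+VY_k=0.$$
*Then $X=\sum X_kz^k$ and $Y=\sum Y_kz^k$ are entire, $D=\det X$ and $\Pi=YX^{-1}$. If $x_0$ is replaced by an independent Gaussian vector with mean $\mu_0$ and covariance $K_0$, then for $z\le0$*
$$\mathbb E\big[e^{zJ/2}\big]=\det(X-K_0Y)^{-1/2}\exp\big(\tfrac12\mu_0^\top Y(X-K_0Y)^{-1}\mu_0\big). \tag{9}$$

**Proof.** Both recursions are uniquely solvable. For some constant $c$ we have $\|Y_k\|\le c\|X_{k-1}\|/k$ and $\|X_k\|\le c\|Y_k\|/k$, so the series are entire. They satisfy
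$$\vartheta X=-AX+XA-VY,\qquad \vartheta Y=zQX+A^\top Y+YA.$$
It follows that $YX^{-1}$ and $\det X$ solve (6), with the correct values at zero. By (7), such an analytic solution is unique. Averaging (5) over $x_0$ gives (9). ∎

For $n=1$, this yields the hypergeometric function
$$D(z)={}_0F_1\Big(;1+\frac A\alpha;-\frac{VQz}{4\alpha^2}\Big). \tag{10}$$

### 3.3 Recovering the system

The next theorem is our main result. Apart from its order, nothing is required of the second system.

**Theorem 3.** *Consider two systems whose costs have the same distribution. Assume that the first is rich and that $\tilde n\le n$. Then the systems are equivalent.*

**Proof.** By Theorem 1,
$$D=\tilde D,\qquad x_0^\top\Pi x_0=\tilde x_0^\top\tilde\Pi\tilde x_0. \tag{11}$$

*Step 1: the joint Galois group.* This step does not use $\tilde n\le n$.

Near a small $z_0>0$, solve $\vartheta Z=-(A+V\Pi)Z$ with $Z(z_0)=I$. By (6), the matrix with upper block $Z$ and lower block $\Pi Z$ solves (4). It therefore equals $\Psi L$ for a constant frame $L$. Liouville's formula and (6) give
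$$\langle\Psi L,E\rangle=\text{const}\cdot z^{-\operatorname{tr}A}D(z),$$
with a nonzero constant. Define $\tilde L$ in the same way. By (11), the ratio $\langle\tilde\Psi\tilde L,\tilde E\rangle/\langle\Psi L,E\rangle$ equals $cz^\gamma$ for constants $c\ne0$ and $\gamma$.

Let $G\subset\mathrm{Sp}(2n)\times\mathrm{Sp}(2\tilde n)$ be the Galois group of the direct sum of the two equations (4). Since $cz^\gamma$ solves $\vartheta u=\gamma u$, the group acts on it through a character $\chi$. Hence, for all $(g,\tilde g)\in G$,
$$\langle\tilde\Psi\tilde g\tilde L,\tilde E\rangle=\chi(g,\tilde g)\,cz^\gamma\langle\Psi gL,E\rangle. \tag{12}$$

By richness and (G1), $G$ projects onto $\mathrm{Sp}(2n)$. So $\{g:(g,I)\in G\}$ is a closed normal subgroup of $\mathrm{Sp}(2n)$. It is not the whole group. Otherwise we could choose $g$ in it such that $\Psi(z_0)gL$ has the same column space as $E$. The right side of (12) would then vanish at $z_0$, while the left side would not. The subgroup is therefore contained in $\{\pm I\}$. Thus the projection $G\to\mathrm{Sp}(2\tilde n)$ has a finite kernel, and
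$$\dim\mathrm{Sp}(2n)\le\dim G\le\dim\mathrm{Sp}(2\tilde n).$$

*Step 2: a transformation between the two equations.* Since $\tilde n\le n$, we get $\tilde n=n$, and the Lie algebra of $G$ is the graph of an automorphism of $\mathfrak{sp}(2n)$. All such automorphisms are inner [17]. So for some $U\in\mathrm{Sp}(2n)$, the identity component of $G$ is
$$G^0=\{(h,UhU^{-1}):h\in\mathrm{Sp}(2n)\}.$$
Every $(g,\tilde g)\in G$ normalizes $G^0$. Hence $g^{-1}U^{-1}\tilde gU$ is central, which means that $\tilde g=\pm UgU^{-1}$.

Put $T=\tilde\Psi U\Psi^{-1}$. This matrix is symplectic and satisfies
$$\vartheta T=\tilde HT-TH. \tag{13}$$
It is fixed by $G^0$, so it is algebraic by (G1). It continues holomorphically along every path in $\mathbb C\setminus\{0\}$, and by (G2) a loop around zero multiplies it by $\pm1$. Therefore $T$ or $z^{1/2}T$ is a Laurent polynomial in $z$.

*Step 3: $T$ is block triangular and real.* Let $[L]\in\bigwedge^n\mathbb C^{2n}$ be the exterior product of the columns of $L$. As $L$ runs over all frames, these vectors span an irreducible representation $\mathcal W$ of $\mathrm{Sp}(2n)$ [17, §17.2]. The pairing $\langle\cdot,\cdot\rangle$ extends to an invariant bilinear form on $\mathcal W$. This form is nonzero, and hence nondegenerate.

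The character $\chi$ is trivial on the perfect group $G^0$. Fix $z$, apply (12) to $G^0$, and absorb $\Psi(z)$ into the group element. This gives
$$\langle hU^{-1}\tilde L,\,T(z)^{-1}E\rangle=cz^\gamma\langle hL,E\rangle\qquad\text{for all }h\in\mathrm{Sp}(2n).$$
By Burnside's theorem, the elements $h$ span all linear maps of $\mathcal W$. Consequently
$$[U^{-1}\tilde L]\otimes[T(z)^{-1}E]=cz^\gamma\,[L]\otimes[E].$$
So $UL$ and $\tilde L$ have the same column space, and $T(z)$ preserves the column space of $E$. Because $T$ is symplectic, these two facts say that
$$T=\begin{bmatrix}S&0\\-S^{-\top}\Gamma&S^{-\top}\end{bmatrix},\qquad \Gamma=\Pi-S^\top\tilde\Pi S, \tag{14}$$
for an invertible matrix function $S(z)$. Inserting this into (13) gives
$$\tilde V=SVS^\top, \tag{15}$$
$$\vartheta S=S(A+V\Gamma)-\tilde AS, \tag{16}$$
$$\vartheta\Gamma=A^\top\Gamma+\Gamma A+\Gamma V\Gamma+z\big(Q-S^\top\tilde QS\big). \tag{17}$$

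The function $\overline{T(\bar z)}=\tilde\Psi\bar U\Psi^{-1}$ is also algebraic, and so it is fixed by $G^0$. It follows that $U^{-1}\bar U$ is central, that is, $\bar U=\pm U$. With the minus sign, $S$ would be purely imaginary for $z>0$. This contradicts (15), since $V$ and $\tilde V$ are positive semidefinite and $V\ne0$. So $T$ has real coefficients.

Now (15) shows that $S(z)V^{1/2}$ is bounded on $(0,\infty)$. Being a finite sum of powers of $z$, it is a constant, and this constant is nonzero. This excludes half-integer powers in $T$. Hence $S$ and $\Gamma$ are real Laurent polynomials in $z$. Below, a subscript $k$ denotes the coefficient of $z^k$.

*Step 4: $S$ is constant.* Put $\Phi=V^{1/2}\Gamma$ and $\Xi=\tilde Q^{1/2}S$. Equation (17) becomes
$$\vartheta\Gamma-A^\top\Gamma-\Gamma A-zQ=\Upsilon,\qquad \Upsilon=\Phi^\top\Phi-z\,\Xi^\top\Xi.$$
We claim that $\Phi$ is constant.

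Suppose that the highest power in $\Phi$ is $f\ge1$. The highest power in $\Phi^\top\Phi$ is $2f$, which is even. The highest power in $z\,\Xi^\top\Xi$, if this term is nonzero, is odd. So the two leading terms cannot cancel. The highest power $k$ in $\Upsilon$ thus satisfies $k\ge2f$, and $\Upsilon_k$ is nonzero and semidefinite. Since $k>f$ and $k\ne1$,
$$V\Gamma_k=0,\qquad k\Gamma_k-A^\top\Gamma_k-\Gamma_kA=\Upsilon_k.$$
Theorem 10 gives $\Upsilon_k=0$, a contradiction. If the lowest power in $\Phi$ is $f\le-1$, the same argument applies to the lowest power $k\le2f$ in $\Upsilon$. This proves the claim.

The matrix $A'=A+V^{1/2}\Phi$ is now constant. For $k\ne0$, equation (16) and Step 3 give
$$S_k(A'-kI)=\tilde AS_k,\qquad S_kV^{1/2}=0.$$
The kernel of $S_k$ is therefore $A'$-invariant and contains the range of $V$. Feedback preserves controllability, so $S_k=0$. Thus $S$ is constant.

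By (14), $\Gamma$ is now analytic at zero and vanishes there. Hence $\Phi=0$, and (16) gives $\tilde A=SAS^{-1}$. For $k\ge2$, equation (17) gives $A_{k\alpha}^\top\Gamma_k+\Gamma_kA_{k\alpha}=0$, so $\Gamma_k=0$. We conclude that $\Gamma=zN$, where
$$NV=0,\qquad S^\top\tilde QS=Q+A_\alpha^\top N+NA_\alpha.$$

*Step 5: the initial states.* Put $y=S^{-1}\tilde x_0$. By (11) and (14),
$$\operatorname{tr}\big((x_0x_0^\top-yy^\top)\Pi(z)\big)=-z\,y^\top Ny.$$
The Galois group preserves this identity. It therefore remains true when $\Pi$ is replaced by the Riccati solution whose graph is spanned by $\Psi hL$, for any $h\in\mathrm{Sp}(2n)$. Every symmetric matrix is the value at $z=1$ of such a solution. Hence $x_0x_0^\top=yy^\top$ and $y^\top Ny=0$. So $y=\pm x_0$, and after replacing $S$ by $-S$ if needed, we obtain (3). ∎

For definite systems, the order need not be known in advance.

**Theorem 4.** *Consider two definite systems, of arbitrary orders, whose costs have the same distribution. Assume that the first is rich. Then they differ only by a change of state coordinates.*

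**Proof.** By Theorem 3, it suffices to show that $\tilde n=n$. Let $\omega_1,\dots,\omega_n$ be the positive square roots of the eigenvalues of $VQ$, and define $\tilde\omega_j$ likewise. Theorem 11 gives
$$\sum_j\omega_j=\sum_j\tilde\omega_j. \tag{18}$$

Let $\mathfrak g$ be the Lie algebra of the group $G$ from Step 1 above. The direct sum of the two systems is definite, so $\mathfrak g$ is reductive by Theorem 12(i). The kernel of the projection $\mathfrak g\to\mathfrak{sp}(2n)$ therefore has a complementary ideal. This ideal is the graph of a representation $\rho$ of $\mathfrak{sp}(2n)$ on $\mathbb C^{2\tilde n}$. By Step 1, $\rho\neq0$.

By Theorem 12(iii), $\mathfrak g$ contains a diagonalizable pair $(\Theta,\tilde\Theta)$ with eigenvalues $\pm\omega_j$ and $\pm\tilde\omega_j$, respectively. The difference $\tilde\Theta-\rho(\Theta)$ commutes with $\rho$, and is hence diagonalizable. So $\mathbb C^{2\tilde n}$ splits into irreducible $\rho$-modules, on each of which this difference is a scalar $\mu$. The eigenvalues of $\tilde\Theta$ on such a module are $w\cdot\omega+\mu$, where $w\in\mathbb Z^n$ runs over its weights. The weights are invariant under signed permutations. Pairing $w$ with $-w$ gives
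$$\sum_w|w\cdot\omega+\mu|\ge\sum_w|w\cdot\omega|.$$

Take a nontrivial module. Suppose that its highest weight has $r\ge1$ nonzero entries, the largest being $k$. For each $r$-element index set $\mathcal I$, place these entries on $\mathcal I$, with $k$ at the index of the largest $\omega_j$. The $2^r$ sign changes of this weight contribute at least $2^rk\max_{j\in\mathcal I}\omega_j$. Summing over $\mathcal I$ gives
$$\sum_w|w\cdot\omega|\ \ge\ k\,\frac{2^r}{r}\binom{n-1}{r-1}\sum_j\omega_j\ \ge\ 2\sum_j\omega_j. \tag{19}$$

By (18), the absolute values of all eigenvalues of $\tilde\Theta$ add up to $2\sum_j\omega_j$. None of these eigenvalues is zero. So there is only one module, and (19) holds with equality. This requires $k=1$, and either $r=1$ or $r=n=2$. In the latter case the module has dimension five, which is impossible because $2\tilde n$ is even. So it is the standard representation, and $\tilde n=n$. ∎

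In Theorem 3, the distribution may be replaced by finitely many of its cumulants.

**Theorem 5.** *For each $n$ there is an integer $m(n)$ with the following property. If two systems of order at most $n$ have the same first $m(n)$ cost cumulants, then their costs have the same distribution.*

**Proof.** Pad both systems with zero blocks to order $n$. By (7) and (8), $\kappa_k-\tilde\kappa_k$ is a rational function of their entries. Its denominator can be chosen nonzero whenever $A_\alpha$ and $\tilde A_\alpha$ are stable. By Hilbert's basis theorem, the ideal generated by all the numerators is generated by the first $m(n)$ of them, for some $m(n)$. If these vanish, all cumulants agree. The distributions then agree, because (5) is finite near zero. ∎

### 3.4 Finding out whether a system is rich

**Theorem 6.** *Let $(A,V,Q)$ depend polynomially on a parameter $p\in\mathbb R^d$. If the triple is rich for one $p$, then it is rich for Lebesgue-almost every $p$. In particular, for all $n,m,l\ge1$, the triple $(A,BB^\top,C^\top C)$ is rich for almost every*
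$$(A,B,C)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}\times\mathbb R^{l\times n}.$$

**Proof.** Let $\mathcal P_k$ be the space of functions on $\mathbb C\times\mathrm{Sp}(2n)$ given by polynomials of degree at most $k$. Map $f\in\mathcal P_k$ to the sequence of Taylor coefficients of $f(z,\Psi(z))$ at $z=1$. The matrix of this linear map has entries that are polynomials in $p$.

Richness means that the map is injective for every $k$. If this holds at one parameter value, then for each $k$ some maximal minor is a nonzero polynomial in $p$. The triple is rich outside the zero sets of these countably many polynomials.

For the last statement, take the chain of $n$ integrators: $A$ has ones on its superdiagonal and zeros elsewhere, $V=e_ne_n^\top$ and $Q=e_1e_1^\top$. This triple occurs for all $m,l\ge1$. Equation (4) reduces to $\vartheta^{2n}\psi_1=(-1)^nz\psi_1$, so the triple is rich by (G5). ∎

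Theorem 6 does not decide whether a given system is rich. The next theorem gives conditions that can be checked.

**Theorem 7.** *Assume that $V\succ0$ and $Q\succ0$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. The triple $(A,V,Q)$ is rich if*

*(a) the $2n^2$ numbers $\pm2\lambda_i$ and $\pm\lambda_i\pm\lambda_j$ $(i<j)$ are pairwise distinct modulo $2\alpha\mathbb Z$, and*

*(b) only multiples of $I$ commute with both $A$ and $VQ$.*

**Proof.** Let $G$ be the Galois group of (4). None of the numbers in (a) is an integer, since it would then be congruent to its own negative.

We first show that $G$ acts irreducibly. By Theorem 12(i), it is enough to show that a nonzero matrix $P$ commuting with $G$ is scalar. By (G1), $T=\Psi P\Psi^{-1}$ is rational. It has no finite pole other than zero, and it solves $\vartheta T=[H,T]$. Its lowest coefficient satisfies $kT_k=[H(0),T_k]$. So the integer $k$ is a difference of two of the numbers $\pm\lambda_i$, which forces $k=0$.

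By Theorem 12(ii), $T$ is therefore constant, with upper right block $T_{12}=0$. The equation $[H,T]=0$ now gives
$$A^\top T_{21}+T_{21}A=0,\quad VT_{22}=T_{11}V,\quad QT_{11}=T_{22}Q,\quad AT_{11}+VT_{21}=T_{11}A.$$
No sum $\lambda_i+\lambda_j$ is zero, so $T_{21}=0$. Then $T_{11}$ commutes with $A$ and $VQ$. By (b), $T$ is scalar, and so is $P$.

Next, consider the monodromy matrix $M$ of (G2). Its eigenvalues are $e^{2\pi i\lambda_a}$ for $a\in\{\pm1,\dots,\pm n\}$, where $\lambda_{-a}=-\lambda_a$. They are distinct. The eigenvectors $v_a$ thus determine a Cartan subalgebra of $\mathfrak{sp}(2n)$, with roots $\epsilon_b-\epsilon_a$ for $a\ne b$, where $\epsilon_{-a}=-\epsilon_a$. By (a), conjugation by $M$ acts on the root spaces with distinct eigenvalues, none equal to one. Hence the Lie algebra $\mathfrak g$ of $G$ is a sum of root spaces and a subspace of the Cartan subalgebra.

Write $a\to b$ if $\mathfrak g$ contains the root space of $\epsilon_b-\epsilon_a$. Taking brackets shows that $a\to b$ and $b\to c$ imply $a\to c$ whenever $a\neq c$. So the span of $v_a$ and all $v_b$ with $a\to b$ is invariant under $\mathfrak g$. It is also invariant under $M$, and hence under $G$ by (G2). By irreducibility, it is the whole space. Thus $\mathfrak g$ contains every root space, and $G=\mathrm{Sp}(2n)$. ∎

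## 4 Application to an LQG system

Consider a plant $dx=(Ax+Bu)\,dt+dw$ with running cost $x^\top Qx+u^\top Ru$. Under the feedback $u=-Fx$ it takes the form (1)–(2), with
$$\hat A=A-BF,\qquad \hat Q=Q+F^\top RF.$$
Here the plant itself need not be generic. It is enough to choose the gain at random.

**Theorem 8.** *Assume that $(A,B)$ is controllable and that $V$, $Q$ and $R$ are positive definite. Then $(\hat A,V,\hat Q)$ satisfies the conditions of Theorem 7 for all $F$ outside a closed set of measure zero.*

*For such an $F$ with $\hat A_\alpha$ stable, the cost distribution from any one initial state $x_0$ determines $(\hat A,V,\hat Q,x_0)$ up to coordinates, among all definite systems. If moreover $V$, $\hat Q$ and $x_0$ are known, and $x_0$ is a cyclic vector of $V\hat Q$, then it determines $\hat A$ exactly.*

**Proof.** Fix an integer $k$. Take the product of $r-r'-k$ over all ordered pairs $r,r'$ of different entries in the list of condition (a). This product is symmetric in the eigenvalues of $\hat A$, so it is a polynomial in $F$. By pole placement, it is not identically zero. On a bounded set of gains only finitely many $k$ matter. So (a) fails only on a closed null set.

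Condition (b) says that the map $P\mapsto([P,\hat A],[P,V\hat Q])$ has its largest possible rank $n^2-1$. It fails on an algebraic set of gains, so it suffices to find one gain for which it holds.

Choose $g$ with $b=Bg\ne0$ and $g^\top Rg=1$. By Heymann's lemma [18], there is an $F_0$ such that $(A-BF_0,b)$ is controllable. Replacing $F_0$ by $F_0-gg^\top RF_0$ preserves this property and gives $g^\top RF_0=0$. The matrix $A_0=A-BF_0$ is cyclic, so $(A_0,f^\top)$ is observable for some $f$. For $F=F_0+tgf^\top$ we have
$$\hat A=A_0-tbf^\top,\qquad t^{-2}V\hat Q=Vff^\top+O(t^{-2}).$$
For large $t$, the matrix $V\hat Q$ thus has a simple eigenvalue with left eigenvector $\ell^\top=f^\top+O(t^{-2})$. Since $\hat A+tb\ell^\top\to A_0$, and output injection preserves observability, the pair $(\hat A,\ell^\top)$ is observable for large $t$.

If $P$ commutes with $V\hat Q$, then $\ell^\top P=\tau\ell^\top$ for a scalar $\tau$. If $P$ also commutes with $\hat A$, then $\ell^\top\hat A^j(P-\tau I)=0$ for all $j$. So $P=\tau I$, which proves (b).

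The second statement now follows from Theorems 4 and 7. For the last one, a coordinate change that preserves $V$, $\hat Q$ and $x_0$ commutes with $V\hat Q$ and fixes a cyclic vector of it. It is therefore the identity. ∎

In the last case, if $B$ and $F$ are known too, the cost distribution under this one controller determines $A$. It then determines the cost distribution under every other controller, including the threshold probabilities studied in [1].

Now suppose that only $Cx$ is measured, in independent white noise of intensity $W$. An observer with gain $K$ and the control law $u=-F\hat x$ give a system with state $(x,\hat x)$ and triple
$$\left(\begin{bmatrix}A&-BF\\KC&A-BF-KC\end{bmatrix},\ \begin{bmatrix}V&0\\0&KWK^\top\end{bmatrix},\ \begin{bmatrix}Q&0\\0&F^\top RF\end{bmatrix}\right). \tag{20}$$

**Theorem 9.** *For any positive numbers of states, inputs and outputs, the triple (20) is rich for almost every choice of $A,B,C,F,K$ and symmetric $V,W,Q,R$.*

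**Proof.** By Theorem 6, one rich member of the family suffices. Let $A$ and $V$ be those of the integrator chain. Take $B=0$, $W=0$, $Q=0$, $R=I$ and
$$C=e_1e_1^\top,\qquad K=\varepsilon e_ne_1^\top,\qquad F=\varepsilon^{-1}e_1e_1^\top,$$
with unit vectors of the appropriate sizes. In the coordinates $(\hat x/\varepsilon,x)$, this is the chain of $2n$ integrators with one extra entry $-\varepsilon$ in its system matrix. In that form it is polynomial in $\varepsilon$ and rich at $\varepsilon=0$. By Theorem 6, it is rich for some $\varepsilon\neq0$. ∎

So Theorem 3 applies to almost every observer-based loop that meets the assumptions of Section 2.

## 5 Evaluation of examples

We first take the plant of [1, Section 5], with $\alpha=-0.8$, $Q=I$, $R=1$ and the gain $F=[\,1.6\ \ 9.9\,]$ reported there. We choose $V=I$. Then
$$\hat A=\begin{bmatrix}-0.6&-9.9\\0.05&1\end{bmatrix}$$
has eigenvalues $0.2\pm s$, where $s=\sqrt{0.145}$ is irrational. The numbers in condition (a) are $\pm0.4\pm2s$, $\pm2s$ and $\pm0.4$. Their differences are irrational or equal to $\pm0.4$ or $\pm0.8$. None is a multiple of $1.6$, so (a) holds.

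The matrix $\hat Q=I+F^\top F$ has distinct eigenvalues and does not commute with $\hat A$. For $2\times2$ matrices, this gives (b). So the cost distribution determines this loop among all definite systems. If $x_0$ is neither parallel nor orthogonal to $F^\top$, no other system matrix produces the same distribution with these $V$, $\hat Q$ and $x_0$.

The remaining examples, all with $2\alpha=-1$, show why the hypotheses are there.

**Resonance.** By (10), the scalar systems with $V=1$, $Q=q$ and $A=\mp\frac14$ have
$$D(z)=\frac{\sin 2\sqrt{qz}}{2\sqrt{qz}}\qquad\text{and}\qquad D(z)=\cos2\sqrt{qz},$$
respectively. The identity $\sin2\theta=2\sin\theta\cos\theta$ then shows that
$$\big(-\tfrac14,\,1,\,4,\,0\big)\qquad\text{and}\qquad\big(\operatorname{diag}(-\tfrac14,\tfrac14),\,I,\,I,\,0\big)$$
have the same cost distribution, although their orders differ. The first system satisfies (b) but not (a).

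**Symmetry.** Take $V=Q=I$ and
$$A=\begin{bmatrix}a&\nu\\-\nu&a\end{bmatrix}.$$
In a rotating frame the parameter $\nu$ disappears, so the cost distribution does not depend on it. For $a=-\frac13$ and $\nu\ne0$, this system satisfies (a) but not (b).

**Random initial states.** Take $V=Q=1$ and $a<\frac12$. Start the scalar system with pole $a-\frac12$ in its stationary distribution, which has variance $K_0=1/(1-2a)$. In (9) we get
$$X-K_0Y=\Big(1+\frac{\vartheta}{1-2a}\Big)\,{}_0F_1(;2-2a;-z)={}_0F_1(;1-2a;-z).$$
This is the function $D$ of the system with pole $a$ started at zero. Uniqueness therefore fails if the initial state may have an unknown covariance.

## 6 Conclusions

For a rich system with a deterministic initial state, the distribution of the discounted cost determines the system up to the equivalence (3). This holds among all systems of at most the same order and, for definite systems, among definite systems of any order. Almost every system is rich. So is every controllable plant with positive definite noise intensity and weights, under almost every state feedback gain. In these cases, the exact cost distribution at a single state contains a complete model of the closed loop.

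These are uniqueness results. They give no explicit value for $m(n)$ and no bound on the number of cost samples needed for a given accuracy. They also leave open whether a rich system can share its cost distribution with a controllable and observable system of higher order when the two are not both definite.

## Appendix A. Differential Galois groups

Consider a linear differential equation with rational coefficients and no finite singular point other than zero. Let $\Psi$ be a fundamental matrix on the slit plane. The *Galois group* $G$ consists of the automorphisms of the field $\mathbb C(z,\Psi)$ that fix $\mathbb C(z)$ and commute with $d/dz$. Each acts as $\Psi\mapsto\Psi g$ for a constant matrix $g$, which makes $G$ a linear algebraic group. We write $G^0$ for its identity component. Facts (G1)–(G4) are standard [16, Chapters 1, 3, 5 and 8].

**(G1)** An element of the field is fixed by $G$ exactly when it is rational, and by $G^0$ exactly when it is algebraic. The dimension of $G$ is the transcendence degree of the field over $\mathbb C(z)$. The group of a direct sum projects onto the group of each summand.

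**(G2)** Continuation around zero defines the monodromy matrix $M\in G$. Since single-valued algebraic functions are rational, $G$ is generated by $G^0$ and $M$. For (4), the eigenvalues of $M$ are those of $e^{2\pi iH(0)}$.

**(G3)** A subspace $\mathcal U$ is $G$-invariant exactly when $\Psi(z)\mathcal U$ has a basis of rational vector functions.

**(G4)** Suppose that the exponential factors of a formal fundamental matrix at infinity are $e^{c_j\sqrt z}$. Then, in the corresponding basis, $G$ contains $\operatorname{diag}(e^{tc_j})$ for all $t\in\mathbb C$. These matrices belong to the exponential torus.

**(G5)** For $c\ne0$, the Galois group of $\vartheta^{2n}y=czy$ is $\mathrm{Sp}(2n)$. This is due to Katz [14]; see also [15].

For (4) we have $G\subset\mathrm{Sp}(2n)$. As $\mathrm{Sp}(2n)$ is connected, the dimension formula in (G1) shows that the two definitions of richness agree.

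## Appendix B. Properties of Lyapunov and Riccati equations

**Theorem 10.** *Assume that $(A,V)$ is controllable. Let $k$ be real, and let $N$ be real and symmetric with $NV=0$. If $P=kN-A^\top N-NA$ is positive or negative semidefinite, then $N=P=0$.*

**Proof.** If $Nv=0$, then $v^\top Pv=0$. Hence $Pv=0$, and so $NAv=0$. The kernel of $N$ is thus $A$-invariant and contains the range of $V$. By controllability, it is the whole space. ∎

**Theorem 11.** *For a definite system, the distribution of $J$ determines $\sum_j\omega_j$, where the $\omega_j$ are the positive square roots of the eigenvalues of $VQ$.*

**Proof.** For $\zeta>0$, put $P(\zeta)=-\Pi(-\zeta^2)/\zeta\succeq0$. By Theorem 1, the distribution determines $\operatorname{tr}(VP)$, and
$$P'=2(Q-PVP)+\zeta^{-1}(2A^\top P+2PA-P). \tag{21}$$
Let $P_\infty\succ0$ solve $P_\infty VP_\infty=Q$. Then $\operatorname{tr}(VP_\infty)=\sum_j\omega_j$, so it suffices to prove that $P\to P_\infty$.

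For a scalar $c\ge0$, the right side of (21) at $cP_\infty$ lies between the two matrices $\big(2(1-c^2)\pm bc/\zeta\big)Q$, for a constant $b>0$. Choose $\delta>0$ with $\delta P_\infty\preceq Q$. Fix $\varepsilon\in(0,1)$ and $\zeta_0\ge b/(2\varepsilon)$, and put
$$c_-=(1-\varepsilon)\big(1-e^{-\delta(\zeta-\zeta_0)}\big),\qquad c_+=1+\varepsilon+ke^{-\delta(\zeta-\zeta_0)}.$$
Here $k>0$ is so large that $P(\zeta_0)\preceq c_+(\zeta_0)P_\infty$.

For $\zeta\ge\zeta_0$, both functions satisfy $|c'|\le\delta|1-c|$ and $|1-c|(1+2c)\ge bc/\zeta$. Hence $c_-P_\infty$ is a subsolution of (21) and $c_+P_\infty$ is a supersolution. Their differences with $P$ satisfy linear Lyapunov differential inequalities, so $c_-P_\infty\preceq P\preceq c_+P_\infty$. Let $\zeta\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. The Hamiltonian equation at infinity

**Theorem 12.** *Assume that $V\succ0$ and $Q\succ0$, and let $G$ be the Galois group of (4).*

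*(i) The action of $G$ on $\mathbb C^{2n}$ is completely reducible. In particular, $G$ is reductive.*

*(ii) Every polynomial solution of $\vartheta T=[H,T]$ is constant, and its upper right block is zero.*

*(iii) The Lie algebra of $G$ contains a diagonalizable matrix with eigenvalues $\pm\omega_j$. For a direct sum of two systems, each of its two blocks has the eigenvalues belonging to that summand.*

**Proof.** Put $z=\zeta^2$ and $\phi=\operatorname{diag}(\zeta^{1/2}I,\zeta^{-1/2}I)\psi$. Equation (4) becomes
$$\phi'=\Big(\Lambda_0+\frac{\Lambda_1}{\zeta}\Big)\phi,\qquad \Lambda_0=2\begin{bmatrix}0&-V\\Q&0\end{bmatrix},\quad \Lambda_1=\begin{bmatrix}\frac12I-2A&0\\0&2A^\top-\frac12I\end{bmatrix}. \tag{22}$$
Both matrices are real and Hamiltonian, and $\Omega\Lambda_0=2\operatorname{diag}(Q,V)\succ0$. The group $e^{t\Lambda_0}$ preserves this positive definite form. So $\Lambda_0$ is diagonalizable, and its eigenvalues are $\pm2i\omega_j$.

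*(i)* Let $\mathcal U$ be the sum of all irreducible $G$-invariant subspaces, and let $\mathcal U^\perp$ be its symplectic complement. Since $\Psi$ is real for $z>0$, (G3) shows that complex conjugation permutes the invariant subspaces. Hence $\mathcal N=\mathcal U\cap\mathcal U^\perp$ is invariant, real and isotropic.

By (G3), the values at $\zeta$ of the solutions of (22) that belong to $\mathcal N$ form a subspace depending rationally on $\zeta$. It has a limit $\mathcal N_\infty$ as $\zeta\to+\infty$, which is real, isotropic and of the same dimension. The transition matrix of (22) from $\zeta$ to $\zeta+t$ tends to $e^{t\Lambda_0}$. So $\mathcal N_\infty$ is $\Lambda_0$-invariant, and $v^\top\Omega\Lambda_0v=0$ for every real $v\in\mathcal N_\infty$. By definiteness, $\mathcal N=0$.

The invariant subspace $\mathcal U^\perp$ therefore contains no irreducible subspace. It must be zero, so $\mathcal U=\mathbb C^{2n}$.

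*(ii)* Let $T\neq0$. In the new coordinates it becomes
$$\hat T=\begin{bmatrix}T_{11}&\zeta T_{12}\\ \zeta^{-1}T_{21}&T_{22}\end{bmatrix},\qquad \hat T'=\Big[\Lambda_0+\frac{\Lambda_1}{\zeta},\,\hat T\Big].$$
Let $d$ be the highest power of $\zeta$ in $\hat T$. Comparing coefficients gives
$$[\Lambda_0,\hat T_d]=0,\qquad d\,\hat T_d=[\Lambda_0,\hat T_{d-1}]+[\Lambda_1,\hat T_d].$$
Conjugate the second equation by the bounded group $e^{t\Lambda_0}$ and average over $t$. This gives $d\,\hat T_d=[\Lambda_*,\hat T_d]$, where $\Lambda_*$ is the corresponding average of $\Lambda_1$.

The matrix $\Lambda_*$ is real and Hamiltonian, and it commutes with $\Lambda_0$. It is therefore skew with respect to $\Omega\Lambda_0$, and its eigenvalues are purely imaginary. The integer $d$ is a difference of two of them, so $d=0$. Since the blocks $T_{ij}$ are polynomials in $\zeta^2$, the claim follows.

*(iii)* Formally block-diagonalize (22) along the eigenspaces of $\Lambda_0$. Each block then has the form $cI+O(1/\zeta)$, with $c$ an eigenvalue of $\Lambda_0$. So the exponential factors are $e^{\pm2i\omega_j\sqrt z}$. For a direct sum, this is done in each summand separately. Now apply (G4) and divide the generator by $2i$. ∎
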